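# A Short Proof of Stability for Event-Triggered Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives one elementary proof of the static and dynamic stability theorems of Rodrigues, Oliveira, Hsu, Diagne and Krstic for event-triggered extremum seeking. As in those theorems, the map is static and quadratic, the average loop matrix is Hurwitz, and the events are generated by the average gradient estimate. This signal moves along a straight line between events, so the triangle inequality yields a dwell time for both triggers. One change of variable replaces averaging theory for discontinuous systems. Two complements address the role of the average trigger. For a fast dither and noise-free measurements, it can be implemented exactly from the output. If it is replaced by a trigger on the unfiltered gradient estimate, the theorems become false.

*Key words:* Extremum seeking, event-triggered control, dwell time, averaging, Lyapunov stability.

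## 1 Introduction

Extremum seeking control (ESC) optimizes an unknown map by perturbing its input periodically and demodulating its output. Its stability was established by Krstić and Wang [3], and the multivariable dither used below is that of [4]. Event-triggered control (ETC) saves communication by holding the control until a state-dependent test fails. The standard static test is due to Tabuada [5], and its dynamic version to Girard [6].

Rodrigues, Oliveira, Hsu, Diagne and Krstic [1] combined the two techniques (see also [2]). Their Theorems 1 and 2 treat the static and the dynamic trigger. Each asserts exponential stability of the average loop, practical convergence of the input and output of the map, and a positive dwell time. The proofs combine a Lyapunov estimate, Plotnikov's averaging theorem for differential inclusions [7], and a nonlinear differential inequality for the ratio of the sampling error to the state. For the dynamic trigger, that inequality splits into three cases.

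The recent co-design analysis [8] has the same three ingredients. Abdelgalil and Poveda [9] study other event-triggered schemes by hybrid averaging. The small-gain papers [10, 11] avoid averaging theorems, but concern a different static trigger, with an offset, and give local results with a dwell time of order $1/\omega$.

This paper proves both theorems of [1] together, without the ratio inequality and without an averaging theorem. The dwell time follows from the affine motion of the average state between events. In the comparison with the non-averaged equation, the discontinuous term cancels, which leaves a stable linear system with a small input. The quadratic term discarded in [1] is retained, and the initial condition need not be small.

Several ingredients are borrowed. The Lyapunov function, the nonnegativity of the filter state, and the fact that a dynamic trigger waits at least as long as a static one come from [5, 6]. Affine motion between events was used for consensus of integrators in [12], where a dwell time of the same form appears. The change of variable is the classical one of averaging [13, Chapter 10], and a version of it is used in [11].

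The scope of the result needs a comment. The theorems of [1] assume the *average* mechanisms (Definitions 3 and 4 there), and we prove them under that hypothesis. The block diagrams of [1] instead trigger on the unfiltered estimate (Definitions 1 and 2 there). We do not prove the theorems for that loop. Proposition 2 shows that they are false for it.

Sections 2 and 3 describe the system and the triggers. Section 4 contains the theorem and its complete proof. Section 5, which the proof does not use, discusses implementation, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\lambda_{\min}$, $\lambda_{\max}$ are extreme eigenvalues. We set $\inf\emptyset=\infty$.

## 2 Problem Formulation

The map and its input are

$$
y=Q^*+\tfrac12(\theta-\theta^*)^TH^*(\theta-\theta^*),\qquad \theta=\hat\theta+S,\qquad \dot{\hat\theta}=u. \tag{1}
$$

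The estimation error is $\tilde\theta=\hat\theta-\theta^*$ and the gradient estimate is $\hat G=My$, where

$$
S_i(t)=a_i\sin(\omega_it),\qquad M_i(t)=\frac{2}{a_i}\sin(\omega_it),\qquad a_i\neq0,\quad i=1,\dots,n.
$$

Put $a=(\sum_i a_i^2)^{1/2}$, so that $\|S(t)\|\le a$.

**Assumption 1.** The parameters $Q^*$, $\theta^*$ and $H^*$ are unknown, and $H^*$ is symmetric and definite.

**Assumption 2.** The gain $K$ makes $A:=H^*K$ Hurwitz. The symmetric matrices $P,Q>0$ and the constants $\alpha,\beta$ satisfy

$$
A^TP+PA=-Q,\qquad 0<\alpha\le\lambda_{\min}(Q),\qquad 2\|PA\|\le\beta .
$$

**Assumption 3.** The frequencies $\omega_i>0$ are distinct and have rational ratios.

Assumption 3 is weaker than the nonresonance condition of [1]. Let $T$ be the least common period of the dithers and let $\omega=2\pi/T$. The integers $\omega_i/\omega$ stay fixed when $\omega$ varies.

Expanding (1) gives

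$$
\hat G=MS^TH^*\tilde\theta+M\left(Q^*+\tfrac12\tilde\theta^TH^*\tilde\theta+\tfrac12S^TH^*S\right).
$$

For frozen $\tilde\theta$, the second term is odd in $t$ and so has zero mean. The mean of $MS^T$ is the identity, because the frequencies are distinct. Therefore

$$
\hat G(t)=H^*\tilde\theta(t)+r(\omega t,\tilde\theta(t)),\qquad r(\varphi,x)=\sum_{j\ne0}c_j(x)\exp(\mathrm{i}j\varphi). \tag{2}
$$

The sum is finite, and the $c_j$ are vector polynomials of degree at most two that do not depend on $\omega$.

## 3 Closed-Loop System and Triggering Conditions

### 3.1 Average System

We work in the original time $t$, rather than the scaled time $\omega t$ of [1]. Let $t_0=0$ and $\tilde\theta_{\rm av}(0)=\tilde\theta(0)$. On $[t_k,t_{k+1})$, the average system is

$$
\hat G_{\rm av}=H^*\tilde\theta_{\rm av},\qquad e_{\rm av}=\hat G_{\rm av}(t_k)-\hat G_{\rm av},\qquad \dot{\tilde\theta}_{\rm av}=K(\hat G_{\rm av}+e_{\rm av}). \tag{3}
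$$

For a fixed $\sigma\in(0,1)$, define

$$
\Xi=\|\hat G_{\rm av}\|\left(\sigma\alpha\|\hat G_{\rm av}\|-\beta\|e_{\rm av}\|\right). \tag{4}
$$

**Definition 1 (Average Static Triggering Condition).** Set $t_{k+1}=\inf\{t>t_k:\Xi(t)<0\}$. In this case we put $\upsilon_{\rm av}\equiv0$.

**Definition 2 (Average Dynamic Triggering Condition).** Given $\mu,\gamma>0$, let $\upsilon_{\rm av}$ be the continuous solution of

$$
\dot\upsilon_{\rm av}=-\mu\upsilon_{\rm av}+\Xi,\qquad \upsilon_{\rm av}(0)\ge0,
$$

and set $t_{k+1}=\inf\{t>t_k:\upsilon_{\rm av}(t)+\gamma\Xi(t)<0\}$.

Each infimum is evaluated with the sample $\hat G_{\rm av}(t_k)$ held.

### 3.2 Non-Averaged System

The theorems of [1] also bound the actual signals $\theta$ and $y$. The average mechanism can drive (1) in two ways, and we treat both:

$$
u(t)=K\hat G_{\rm av}(t_k),\qquad t\in[t_k,t_{k+1}), \tag{5a}
$$

$$
u(t)=K\big(\hat G(t)+e_{\rm av}(t)\big). \tag{5b}
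$$

Law (5a) is the sample-and-hold control prescribed by Definitions 3 and 4 of [1]. Law (5b) gives the oscillatory equation [1, Eq. (29)], with its quadratic term restored and with the average error as its input. The averaging step of [1], which freezes the sampling error, treats that error as such an input.

## 4 Static and Dynamic Event-Triggering in Extremum Seeking

Define

$$
V=\hat G_{\rm av}^TP\hat G_{\rm av}+\upsilon_{\rm av},\qquad
M_\theta=\sqrt{\frac{V(0)}{\lambda_{\min}(H^*PH^*)}},\qquad M_y=\|H^*\|M_\theta^2 .
$$

Let $2m=(1-\sigma)\alpha/\lambda_{\max}(P)$ for the static trigger. For the dynamic trigger, let $2m$ be the minimum of this number and $\mu$.

**Theorem 1.** *Under Assumptions 1–3, consider the average system (3) with the mechanism of Definition 1 or Definition 2.*

*(i) For every initial condition, $\upsilon_{\rm av}(t)\ge0$ and $V(t)\le V(0)\exp(-2mt)$ for all $t\ge0$. Thus the origin is globally exponentially stable, with the state measured by $\sqrt V$, and $\|\tilde\theta_{\rm av}(t)\|\le M_\theta\exp(-mt)$.*

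*(ii) Zeno behavior does not occur. For all $k$,*

$$
t_{k+1}-t_k\ge\tau^*:=\frac{\sigma\alpha}{(\sigma\alpha+\beta)\|H^*K\|}. \tag{6}
$$

*(iii) Let (1) be driven by (5a) or (5b). For every $\rho>0$ there is a constant $C\ge0$, independent of $\omega$, such that, whenever $V(0)\le\rho$ and $\omega>C/a$, for all $t\ge0$,*

$$
\|\theta(t)-\theta^*\|\le M_\theta\exp(-mt)+a+\frac C\omega, \tag{7}
$$

$$
|y(t)-Q^*|\le M_y\exp(-2mt)+2\|H^*\|\left(a^2+\frac{C^2}{\omega^2}\right). \tag{8}
$$

*For (5a), one can take $C=0$.*

*Proof.* We write $G,e,\upsilon$ for $\hat G_{\rm av},e_{\rm av},\upsilon_{\rm av}$. By (3), $\dot G=A(G+e)=AG(t_k)$.

*A. Stability Analysis*

Between events, both mechanisms satisfy

$$
\upsilon\ge0,\qquad \dot\upsilon\le-2m\upsilon+\Xi. \tag{9}
$$

For the static trigger, this says only that $\Xi\ge0$. For the dynamic trigger, $\Xi\ge-\upsilon/\gamma$ gives $\dot\upsilon\ge-(\mu+1/\gamma)\upsilon$. So $\upsilon$ stays nonnegative on each successive interval, endpoints included, and the second inequality follows from $2m\le\mu$.

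By Assumption 2, (9) and (4),

$$
\dot V\le-\alpha\|G\|^2+\beta\|e\|\|G\|+\Xi-2m\upsilon=-(1-\sigma)\alpha\|G\|^2-2m\upsilon\le-2mV .
$$

Since $V$ is continuous at events and $V\ge\tilde\theta_{\rm av}^TH^*PH^*\tilde\theta_{\rm av}$, the bounds in (i) hold on $[0,\sup_kt_k)$.

*B. Avoidance of Zeno Behavior*

While $g=G(t_k)$ is held, $\dot G=Ag$ is constant, so $e(t_k+s)=-sAg$. Since $\|G\|\ge\|g\|-\|e\|$,

$$
\sigma\alpha\|G\|-\beta\|e\|\ \ge\ \sigma\alpha\|g\|-(\sigma\alpha+\beta)\,s\|A\|\|g\|\ =\ \sigma\alpha\left(1-\frac{s}{\tau^*}\right)\|g\| .
$$

Hence $\Xi\ge0$ for $0\le s\le\tau^*$. In the dynamic case, $\upsilon(t_k)\ge0$ and $\dot\upsilon\ge-\mu\upsilon$ then give $\upsilon\ge0$ on the same interval. Neither trigger can fire before $t_k+\tau^*$. This proves (ii), and it extends (i) to all $t\ge0$.

*C. Input and Output Bounds*

Let $d=\tilde\theta-\tilde\theta_{\rm av}$, so that $d(0)=0$. We claim that $\|d(t)\|\le C/\omega$. Under (5a), $d\equiv0$. Under (5b), the discontinuous term $Ke$ cancels when (3) is subtracted, and (2) gives

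$$
\dot d=KH^*d+Kr(\omega t,\tilde\theta).
$$

Since $r$ has zero mean, $W(\varphi,x)=\int_0^\varphi Kr(\psi,x)\,\mathrm d\psi$ is periodic in $\varphi$. It is also polynomial in $x$. The variable $z=d-W(\omega t,\tilde\theta)/\omega$ satisfies

$$
\dot z=KH^*z+\frac1\omega\left(KH^*W-\frac{\partial W}{\partial x}\,u\right),\qquad z(0)=0. \tag{10}
$$

As long as $\|d\|\le a$, part (i) confines $\tilde\theta$ and $e$, and hence $u$, to balls that depend on $\rho$ but not on $\omega$. So $W$ and the expression in parentheses in (10) are bounded in norm by a constant $c$ independent of $\omega$. The matrix $KH^*$ is similar to $A$ and thus Hurwitz. Variation of constants in (10) gives

$$
\|d(t)\|\le\frac C\omega,\qquad C=c\left(1+\int_0^\infty\|\exp(KH^*s)\|\,\mathrm ds\right).
$$

If $\omega>C/a$, then $\|d\|$ never reaches $a$. The solution therefore exists, and the claim holds, for all $t\ge0$.

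Now $\theta-\theta^*=\tilde\theta_{\rm av}+S+d$ gives (7). Inequality (8) follows from $|y-Q^*|\le\frac12\|H^*\|\|\theta-\theta^*\|^2$ and two uses of $(p+q)^2\le2p^2+2q^2$. $\square$

**Remark 1.** Theorem 1 contains the statements of Theorems 1 and 2 of [1], with the same rate $m$ and an $M_\theta$ that is no larger. The residuals in (7) and (8) are $\mathcal O(a+1/\omega)$ and $\mathcal O(a^2+1/\omega^2)$. The constant $C$ depends on the dither amplitudes, but since $C/\omega<a$, the residuals never exceed $2a$ and $4\|H^*\|a^2$.

**Remark 2.** The number (6) is the value of the integral that defines the static dwell time in [1]. It is attained: for $n=1$ and $g\ne0$, the estimate in Part B is an equality until just after $\tau^*$, so the static trigger fires at $t_k+\tau^*$. For the dynamic trigger with $\mu<2\|H^*K\|$, the proof in [1] derives larger values. They are not part of the theorem's statement, and we do not recover them.

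## 5 Triggering from Output Measurements

### 5.1 Exact Implementation of the Average Mechanisms

The signal $\hat G_{\rm av}$ involves the unknown $H^*$ and $\theta^*$. Because it is affine between events, it can nevertheless be recovered exactly from $y$. We use the moving average

$$
(\mathcal Ff)(t)=\frac1T\int_{t-T}^tf(s)\,\mathrm ds .
$$

Iterated moving averages are a known demodulation device [14].

**Proposition 1.** *Let Assumptions 1–3 hold and let $\omega>8\pi/\tau^*$. Suppose that the dither runs with $u=0$ on $[-T,0)$. For either mechanism, the control (5a) and its event times can be generated causally from the noise-free signal $\hat G=My$, using only $T$, $K$ and the trigger parameters.*

*Proof.* By (2), $\hat G_{\rm av}(0)=(\mathcal F\hat G)(0)$. Suppose that the controller has reproduced (5a) up to $t_k$ and knows $\hat G_{\rm av}(t_k)$ and $\upsilon_{\rm av}(t_k)$. While it holds $u=K\hat G_{\rm av}(t_k)$, the error $\tilde\theta=\tilde\theta_{\rm av}$ is affine in $t$. So (2) becomes

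$$
\hat G(t)=\hat G_{\rm av}(t)+\sum_{j\ne0}p_j(t)\exp(\mathrm ij\omega t),\qquad \deg p_j\le2 .
$$

For $j\neq0$, a term $p(t)\exp(\mathrm ij\omega t)$ has a primitive $q(t)\exp(\mathrm ij\omega t)$ with $\deg q=\deg p$. The filter $\mathcal F$ maps this term to $T^{-1}[q(t)-q(t-T)]\exp(\mathrm ij\omega t)$, which lowers the degree by one and annihilates constant $p$. Also, $\mathcal F$ delays an affine function by $T/2$. Consequently,

$$
(\mathcal F^3\hat G)(t)=\hat G_{\rm av}(t-3T/2),\qquad t_k+3T\le t\le t_{k+1}.
$$

Since $4T<\tau^*$, no event is due by $t_k+4T$. The filter outputs at $t_k+3T$ and $t_k+4T$ determine the affine function $\hat G_{\rm av}$ on the whole holding interval. They therefore determine $e_{\rm av}$, $\Xi$, $\upsilon_{\rm av}$, $t_{k+1}$ and the next sample. Induction on $k$ completes the proof. $\square$

Thus (6)–(8) hold, with $C=0$ and from every initial condition, for an output-feedback controller with a zero-order hold. An upper bound on $\|H^*K\|$ suffices to choose $\omega$. The exactness of the filter relies on the map being quadratic.

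### 5.2 Triggering on the Unfiltered Estimate

By the *unfiltered loop* we mean (1) with $u=K\hat G(t_k)$, where (4) and Definitions 1 and 2 are evaluated on $\hat G$ and $e=\hat G(t_k)-\hat G$, with filter state $\upsilon$. Here $e$ varies as fast as the dither, so it cannot be frozen over a period. The accumulation of static events near zeros of $\hat G$ was already pointed out in [10, 11]. The next result covers the dynamic trigger as well.

**Proposition 2.** *Consider the unfiltered loop under Assumptions 1–3.*

*(i) Let $\theta(0)\ne\theta^*$. For the static trigger, and for the dynamic trigger with $\upsilon(0)=0$, one has $t_1=t_0$ for every $\omega$.*

*(ii) Let $n=1$, $H^*>0$ and $Q^*>0$. Fix either trigger and all data except $\omega$, with any $\upsilon(0)\ge0$. There are no constants $B,\tau>0$ such that, for arbitrarily large $\omega$, both $\sup_{t\ge0}|\tilde\theta(t)|\le B$ and $\inf_k(t_{k+1}-t_k)\ge\tau$.*

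*Proof.* Since $\alpha\le\|Q\|\le\beta$, the number $\delta=\beta-\sigma\alpha$ is positive.

(i) As $M(0)=0$, the first sample is zero. While it is held, $u=0$, $e=-\hat G$ and $\Xi=-\delta\|\hat G\|^2$. Moreover, $\hat G$ is a trigonometric polynomial with mean $H^*\tilde\theta(0)\ne0$, so its zeros are isolated. Hence $\Xi<0$ and $\upsilon\le0$ for all small $t>0$, which gives $t_1=0$.

(ii) Suppose that $B$ and $\tau$ exist, and fix $t>0$. The input $u$ is bounded uniformly in $\omega$, and it is constant on each of at most $1+t/\tau$ intervals covering $[0,t]$. With $W$ as in Part C,

$$
Kr=\frac1\omega\left(\frac{\mathrm d}{\mathrm dt}W(\omega t,\tilde\theta)-\frac{\partial W}{\partial x}u\right).
$$

Integrating on each of these intervals shows that $\int_0^t ru\,\mathrm ds=\mathcal O(1/\omega)$. From (2) and $u=\dot{\tilde\theta}$,

$$
\left|\int_0^t\hat Gu\,\mathrm ds\right|\le\frac{H^*B^2}2+\mathcal O(1/\omega).
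$$

Since $y\ge Q^*$, we also have $\int_0^t\hat G^2\,\mathrm ds\ge2Q^{*2}t/a^2-\mathcal O(1/\omega)$.

Next, $|e||\hat G|\ge-e\hat G=\hat G^2-\hat Gu/K$, so $\Xi\le-\delta\hat G^2+\beta\hat Gu/K$. The derivation of (9) used only the triggering rule, so here too $\upsilon\ge0$ and $\dot\upsilon\le\Xi$. Therefore

$$
-\upsilon(0)\le\int_0^t\Xi\,\mathrm ds\le-\frac{2\delta Q^{*2}}{a^2}\,t+\frac{\beta H^*B^2}{2|K|}+\mathcal O(1/\omega).
$$

Letting $\omega\to\infty$ and then $t\to\infty$ gives a contradiction. $\square$

Part (i) rules out any positive dwell time, and it includes the value $\upsilon(0)=0$ used in the simulations of [1]. Part (ii) shows that taking $\upsilon(0)>0$ does not restore the conclusions of [1], whose input bound and dwell time are uniform for large $\omega$. We make no claim about the unfiltered dynamic loop with $\upsilon(0)>0$ and a dwell time that shrinks as $\omega$ grows.

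## 6 Conclusion

For quadratic maps and average triggers, the static and dynamic theorems of [1] follow from one Lyapunov inequality, the triangle inequality along a line segment, and one change of variable. The affine motion behind the dwell time also allows the average triggers to be implemented exactly from noise-free measurements when the dither is fast. The theorems do not extend to the same triggers applied to the unfiltered estimate. Robustness of the filtered implementation to noise and to non-quadratic terms remains to be studied.
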